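# Sparse Matrix Dense Vector Multiplication with Subtraction in the I/O-Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of block transfers needed to compute $y=Ax$ for an $N\times N$ matrix with $k$ nonzeros per column. The positions of the nonzeros are known in advance, and their values are part of the input. Bender, Brodal, Fagerberg, Jacob and Vicari proved tight bounds for programs that only add and multiply, and left open whether Strassen-like cancellation can help. We show that, for suitable patterns of nonzeros, it lowers the cost all the way to that of scanning the matrix.

Let $B$ be the block size and $M$ the memory size, with $8B\le M\le N$ and all parameters powers of two. For column major layout, $B\ge\log^2N$ and every $k$, we give a pattern that takes $O(kN/B)$ I/Os with subtraction, over every commutative ring, and
$$\Omega\Big(\frac{kN}{B}\min\Big\{\log B,\ \log_{M/B}\frac{N}{\max\{k,M\}}\Big\}\Big)$$
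I/Os without it. When the layout can be chosen freely, we separate $O(kN/B)$ from $\Omega_\varepsilon(\frac{kN}{B}\log_{M/B}N)$, provided $B\ge N^\varepsilon$ and $kM\le N^{1-\varepsilon}$. The second gap is optimal up to a constant factor, and so is the first whenever the second term attains the minimum.

## 1 Introduction

Multiplying a sparse matrix by a dense vector (SpMV) takes only two arithmetic operations per nonzero, so its cost is dominated by data movement. In the I/O-model [2], data moves in blocks of $B$ numbers between a disk and a memory of $M$ numbers. A matrix with $kN$ nonzeros can be read with $kN/B$ transfers, which is the *scanning bound*. The question is how much more it costs to bring together the numbers that have to be combined.

Bender, Brodal, Fagerberg, Jacob and Vicari [5] answered this for programs that work over every commutative semiring. Their sorting-based algorithms use
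$$O\Big(\frac{kN}{B}\Big(1+\log_{M/B}\frac{N}{\max\{k,M\}}\Big)\Big)\qquad\text{and}\qquad O\Big(\frac{kN}{B}\Big(1+\log_{M/B}\frac{N}{kM}\Big)\Big)\tag{1}$$
I/Os, for column major layout and for a freely chosen layout respectively. A counting argument shows that these bounds are optimal over wide parameter ranges. This holds even if the program depends on the *conformation* of the matrix, that is, on the positions of its nonzeros. Later lower bounds for bilinear forms [11] and sparse matrix products [15] use the same kind of model. The model excludes subtraction, and Section 2.1 of [5] leaves open whether ideas like Strassen's are of any use for SpMV.

The closest results come from network coding. The conjecture that coding is useless for unicast in undirected networks implied I/O lower bounds [1, 9]. It has been refuted (see [17]), and Cao [8] showed that the advantage of coding can be logarithmic. For multicast, Braverman and He [7] had earlier obtained an unbounded advantage from locally decodable codes. These results compare coding and routing on one fixed network, whereas an I/O program chooses its own network.

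In the I/O-model itself, Li, Li and Liu [14], building on work of OpenAI on integer multiplication, use bit operations to beat the sorting bound by a factor of $(\log M/\log(M/B))^{\epsilon}$, for any fixed $\epsilon<1/2$. Their algorithm applies to all inputs. Its gain stays below $\sqrt{\log N}$, and is only a constant under the tall cache assumption $M\ge B^2$.

**Results.** We prove that on some conformations subtraction removes the entire logarithmic factor in (1). Throughout, $N,k,M,B$ are powers of two, $k\le N$ and $8B\le M\le N$. A conformation is *$k$-regular* if each column has exactly $k$ nonzeros.

- For column major layout, $B\ge\log^2N$ and every $k$, some $k$-regular conformation takes $O(kN/B)$ I/Os with subtraction and
$$\Omega\Big(\frac{kN}{B}\min\Big\{\log B,\ \log_{M/B}\frac{N}{\max\{k,M\}}\Big\}\Big)$$
without it (Theorem 9). For example, let $k\le\sqrt N$. The gap is $\Theta(\log N)$ when $M=8B=\sqrt N$. It is $\Theta(\sqrt{\log N})$ for the tall cache $M=B^2$ with $B=2^{\sqrt{\log N}}$. By (1), neither gap can be larger.

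- For $k=1$, the same lower bound holds for every layout of the matrix (Corollary 10).

- For $B\ge N^\varepsilon$ and $kM\le N^{1-\varepsilon}$, some $k$-regular conformation takes $O(kN/B)$ I/Os with subtraction in a suitable layout, and $\Omega_\varepsilon(\frac{kN}{B}\log_{M/B}N)$ without it in every layout. This matches (1). If $k\ge k_0(\varepsilon)$, the order of both vectors may also be chosen freely (Theorem 15).

- For $k=B$ and $N=B^D$, with $D$ a suitable constant, the incidence matrix of a Reed–Solomon code is an explicit example in column major layout. It takes $O(kN/B)$ I/Os in characteristic two, and $\Theta(\frac{kN}{B}\log_{M/B}N)$ in the semiring model (Theorem 11).

These are statements about particular conformations. We do not improve (1) for all matrices.

**Map.** Section 2 defines the model. Section 3 contains the algorithms. Section 4 constructs the conformations and treats column major layout, and Section 5 treats free layout. Two standard facts about codes are proved in Appendix A.

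### 1.1 Roadmap of the Construction

Run backward, the summation of rows becomes a task of copying variables to prescribed positions. We index positions by points of a grid $\{0,\dots,7\}^K$, and choose the requested variable to be a function of low degree in the point. A batch of such functions can be recovered, with a constant number of additions per value, from a batch of half the total size. Iterating this gives a geometric series of scans.

The halving step has three earlier sources. Babai, Gál, Kimmel and Lokam [4] used the fact that a monomial of low degree misses some coordinate. Fosli, Ishai, Kolobov and Wootters [10] amortized this idea with an error-correcting code, in the setting of homomorphic secret sharing. For the code we use Spielman's recursive construction [16]. A halving recursion on growing batches also appears in [8].

For hardness, points that request the same variable must be far apart. We reconcile this with low degree over the integers by interpolating sparse linear forms only near their means, as in the probabilistic polynomials of Alman and Williams [3]. We then place many small grids at random inside a large one.

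The resulting family of conformations is too small for the counting argument of [5]. For column major layout we count only the graphs that programs induce, and show that in each of them most entries of a row are far apart. Joining them then needs a large tree, as in [7]. For free layout, we add random matchings that force a program to respect our blocks.

## 2 Model of Computation

We write $m=M/B\ge8$ and $h=kN$. Logarithms without a base are binary.

The machine of [5] has $M$ memory cells and a disk of **tracks** with $B$ cells each. Initially everything except the input is zero. In memory it can add, multiply, copy, and create the constants 0 and 1, at no cost. An **input** moves a track into the first $B$ memory cells and leaves the track empty. An **output** copies these cells to an empty track.

A **semiring program** is a sequence of such operations that leaves the polynomials $y_i=\sum_ja_{ij}x_j$ on disk. It may depend on the conformation. A **ring program** may also subtract. Its results are identities over $\mathbb Z$, so it is correct over every commutative ring. Vectors are stored in index order unless stated otherwise. In **column major layout**, the coefficients are sorted by column and then by row.

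**Lemma 1** ([5, Lemma 1] and its proof). *Without adding I/Os, a semiring program can be changed so that it never multiplies by 0, and every non-constant intermediate result is a variable $x_j$, a coefficient $a_{ij}$, or a partial sum $\sum_{j\in U}a_{ij}x_j$.*

We assume this form, and say that such coefficients and partial sums **belong to row** $i$. A copy of a number is **used** if a chain of operations leads from it to a final result. Nothing cancels, so such a chain that starts in row $i$ stays in row $i$ and ends in $y_i$.

In the manner of Hong and Kung [12], we cut a semiring program with $\ell$ I/Os into **rounds** of $m$ I/Os. Between two rounds we write the memory to fresh tracks and read it back. Each round then has at most $3m$ I/Os, and rounds communicate only through the disk. Since $\ell\ge h/B\ge m$, the number $n$ of rounds satisfies
$$n\le 2\ell/m.\tag{2}$$

A **block** is the content of an input track or of one output operation. Every block is read at most once. We disregard blocks that are written and read in the same round. The **round graph** joins two rounds if one reads a block written by the other. Let $C_r$ be the set of columns whose variable is read by round $r$. Let $R_r$ be the set of rows to which some used number written by $r$ belongs.

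**Lemma 2.** *The round graph has degree at most $3m$, and $|C_r|,|R_r|\le3M$. Moreover:*

1. *If round $r$ reads a used number of row $i$, then $i\in R_r$.*
2. *The rounds with $i\in R_r$ induce a connected subgraph.*
3. *For every entry $(i,j)$, some round has $i\in R_r$ and $j\in C_r$.*

*Proof.* The size bounds are immediate. A chain to $y_i$ leaves each of its rounds through a written block, which gives (1). Following the chain connects any round with $i\in R_r$ to the round that writes $y_i$, which gives (2). For (3), take a round that forms a used product $a_{ij}x_j$. □

A ring program is **additive** if it uses neither multiplication nor the constant 1. We need the transposition principle [6] for such programs.

**Lemma 3.** *Suppose an additive program with memory $M/2$ and $\ell$ I/Os applies an integer matrix $\Lambda$ to some tracks, and leaves the result on other tracks. Then an additive program with memory $M$ and $\ell$ I/Os applies $\Lambda^{\mathsf T}$.*

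*Proof.* Rename tracks so that each is written at most once and read at most once, input tracks are never written, and result tracks are never read. Every operation is a linear map of the machine state. Execute the transposed maps in reverse order.

An input becomes an output, followed by clearing the first $B$ cells. An output becomes an input whose content is added to the previous content of these cells, which needs $B$ spare cells. A memory operation becomes a constant number of memory operations with one spare cell. □

The **copy task** of a layout starts from variables $\xi_1,\dots,\xi_N$, and writes $\xi_i$ to every position that holds a coefficient of row $i$. Its transpose sums the rows; compare [5, Section 4.1]. In all our layouts the products $a_{ij}x_j$ can be formed with $O(h/B)$ I/Os. It therefore suffices to solve the copy task by an additive program with memory $M/2$ and $O(h/B)$ I/Os.

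### 2.1 Discussion of the model

Our ring programs treat numbers as atomic and never divide. As in [5], programs are non-uniform and only I/Os are counted. We claim nothing about arithmetic work or numerical stability.

## 3 Algorithms

Let $\alpha$ be the constant of Lemma 17, and let $K$ be a sufficiently large power of two. Put
$$Q=\{0,\dots,7\},\qquad u=K/8,\qquad \delta=\alpha u,\qquad t=\log K,\qquad T=u^t\le2^K.$$

Lemma 17 provides a matrix $G\in\mathbb Z^{u\times4u}$ that can be applied with $O(u)$ additions. For every set $U$ of at most $\delta$ columns, $G$ has an integer right inverse $H_U$ whose rows in $U$ are zero.

### 3.1 Tables of Low Degree

A **table** on $I\subseteq[K]$ maps each point of $Q^I$ to an integer linear form in some variables. It has **low degree** if it is a sum of tables that each depend on at most $\delta$ coordinates. We use the same term for integer-valued functions.

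**Lemma 4.** *Let $f_1,\dots,f_u$ be tables of low degree on $I$, where $|I|\ge4u$. Index the columns of $G$ by the set $I'$ of the $4u$ smallest elements of $I$. There are tables $g_l$ of low degree on $I\setminus\{l\}$, for $l\in I'$, such that for all $z\in Q^I$,*
$$\big(f_j(z)\big)_{j\le u}=G\,\big(g_l(z_{I\setminus\{l\}})\big)_{l\in I'}.$$

*Proof.* Write $f=(f_j)_j$ as $\sum_{|U|\le\delta}f_U$, where $f_U$ depends only on the coordinates in $U$. Put $g=\sum_UH_{U\cap I'}f_U$. Then $Gg=f$. Component $l$ of $g$ involves only sets $U$ with $l\notin U$. □

Start with one family of $T$ tables of low degree on $[K]$, which we call level 0. To pass to the next level, divide each family into batches of $u$ tables and apply Lemma 4 to each batch. The tables $g_l$ that come from the same family and have the same $l$ form a new family.

For $i\le t$, level $i$ has $(4u)^i$ families of $u^{t-i}$ tables. That makes $4^iT$ tables with $8^{K-i}$ values each, so the number of values halves at every level. The shape of this recursion does not depend on the tables we start with.

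### 3.2 Evaluating Many Tables

Let $q$ be a power of two with $8\le q\le m$. A **placement** $\phi$ is a tuple of $K$ injections $Q\to[q]$, applied coordinatewise. A **gadget** consists of some variables stored within one track, tables $f_1,\dots,f_T$ of low degree on $[K]$ in these variables, and a placement.

The $W=Tq^K$ elements of $[T]\times[q]^K$ are called **sites**. A gadget **offers** the value $f_\tau(z)$ to the site $(\tau,\phi(z))$. It offers at most one value to each site.

**Lemma 5.** *Consider a sequence of at most $4B(q/8)^K$ gadgets whose variables are stored, in this order, on $O(W)$ tracks. For each site, select $B$ of the values offered to it. An additive program with memory $M/2$ and $O(W)$ I/Os writes one track per site, holding the selected values in gadget order.*

*Proof.* A track that is needed again is written back after it is read. Besides two blocks for the transfer area and the current input, memory has room for $q/4$ output buffers. So four scans of a list suffice to copy its elements to prescribed subsets of $q$ lists.

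We keep one **file** for each table position of the recursion. Suppose the position is on level $i$ and has index set $I$. The file has one list for each $v\in[q]^I$. This list holds, in gadget order, the table value at $z\in Q^I$ of every gadget whose placement maps some $z$ to $v$. Lists are padded to whole tracks. The file therefore has at most
$$4(q/8)^K8^{K-i}+q^{K-i}\le5q^K8^{-i}$$
tracks.

We first produce level $t$. Scan the variables and, for each gadget, evaluate all its linear forms on level $t$ in memory. This gives at most $4BW/K$ values. Sort them stably by table position and list. There are at most $4^tTq^K\le q^{2K}$ keys, so $2K$ passes of radix sort with radix $q$ suffice. Each pass costs $O(W/K+q)=O(W/K)$ I/Os. The total, including padding, is $O(W)$.

To pass from level $i+1$ to level $i$, we **expand** the file of each $g_l$ from index set $I\setminus\{l\}$ to $I$. A value in list $v'$ is copied to 8 of the $q$ lists that extend $v'$, namely those whose coordinate $l$ lies in its gadget's set $\phi_l(Q)$.

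The $4u$ expanded files of a batch now have the same gadget and the same point $z$ at each offset. Applying $G$ to them, with $O(u)$ additions of whole files, gives the $u$ files of the batch. Hence level $i$ costs $O(4^iT\cdot q^K8^{-i})=O(W/2^i)$ I/Os. These costs sum to $O(W)$. A last scan of level 0 extracts the selected values. □

### 3.3 A Partition of Low Degree

**Lemma 6.** *There is a constant $\beta\in(0,1)$ such that, for all large $K$, some set $Z\subseteq Q^K$ with $|Z|\ge8^K/2$ has a partition into at most $2^K$ classes with the following properties.*

1. *Distinct points of a class differ in more than $\beta K$ coordinates.*
2. *For each class $\kappa$, some function $\chi_\kappa:Q^K\to\mathbb Z$ of low degree agrees on $Z$ with the indicator of $\kappa$.*

*Proof.* Fix a power of two $w$ with $80/\sqrt w\le\alpha/8$. Let $P$ be the $(K/w)\times K$ matrix of Lemma 16. Put $\beta=\alpha_w$ and $\sigma(z)=Pz$, computed over the integers.

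For uniform $z\in Q^K$, let $\mu_a=\lfloor\mathbb E\,\sigma_a\rfloor$. List the integers as $\mu_a,\mu_a+1,\mu_a-1,\mu_a+2,\dots$, and let $\operatorname{rk}_a(v)\le2|v-\mu_a|$ be the position of $v$, counted from 0.

The columns of $P$ sum to 8, and each coordinate of $z$ has variance $21/4$. So $\sum_a\operatorname{Var}\sigma_a\le336K$, and by Cauchy–Schwarz,
$$\mathbb E\sum_a\operatorname{rk}_a(\sigma_a)\le2\sum_a\big(\sqrt{\operatorname{Var}\sigma_a}+1\big)\le\frac{40K}{\sqrt w}\le\frac\delta2 .$$

Let $Z$ be the set of points with $\sum_a\operatorname{rk}_a(\sigma_a(z))\le\delta$. By Markov's inequality, $|Z|\ge8^K/2$. The classes are the fibers of $\sigma$ in $Z$. A class is determined by its vector of ranks, so there are at most $2^{K/w+\delta}\le2^K$ classes. The difference of two points of a class lies in the kernel of $P$, so Lemma 16 gives (1).

For (2), note that the integers with $\operatorname{rk}_a<i$ form an interval $\{b,\dots,b+i-1\}$. Put $\nu_{a,i}(v)=\binom{v-b}{i}$, with $\nu_{a,0}=1$. This polynomial vanishes on the interval. It is $\pm1$ at the integer of rank $i$, which is $b+i$ or $b-1$.

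For a rank vector $\mathbf i$, put $\nu_{\mathbf i}(v)=\prod_a\nu_{a,i_a}(v_a)$. At the point with rank vector $\mathbf j$, it vanishes unless $\mathbf j\ge\mathbf i$ coordinatewise, and it is $\pm1$ if $\mathbf j=\mathbf i$. On the rank vectors with sum at most $\delta$, these values form a triangular integer matrix with diagonal entries $\pm1$. So on $Z$, each class indicator is an integer combination of the functions $\nu_{\mathbf i}(\sigma(z))$ with $\sum_ai_a\le\delta$.

Each of these functions is a polynomial of degree at most $\delta$ that is integer-valued on $\mathbb Z^K$. By Newton's forward difference formula, it is an integer combination of products $\prod_l\binom{z_l}{j_l}$ with $\sum_lj_l\le\delta$. Each product depends on at most $\delta$ coordinates. □

## 4 A Lower Bound

### 4.1 Producing Hard Conformations

Take $q=m$, and put
$$W=Tm^K,\qquad S=T8^K\le16^K,\qquad \rho=m^{-\beta K/2}.$$
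For large $K$ we have $4W\le m^{2K}$. We will always choose $K$ so that $S\le B$.

A **band** is an aligned interval of $4BW$ rows. It is divided into $4B(m/8)^K$ **groups** of $S$ consecutive rows. In each group we assign a distinct row to each pair $(\tau,\kappa)$, where $\tau\in[T]$ and $\kappa$ is a class of Lemma 6. Only these rows will receive entries, and they are at most a $4^{-K}$ fraction of the band. The tables of the group are
$$f_\tau=\sum_\kappa\chi_\kappa\,\xi_{(\tau,\kappa)}.$$

A **panel** on the band turns each group into a gadget, by giving it an independent, uniformly random placement. Each panel has its own $W$ sites. For every $\tau\in[T]$ and $z\in Z$, a gadget has a **candidate** at the site $(\tau,\phi(z))$. The candidate's row is $(\tau,\kappa)$, where $\kappa$ is the class of $z$, and the value offered is exactly the variable of this row. A panel has at most $4BW$ candidates.

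The panel is **full** if each site has at least $B$ candidates. The rows of the first $B$ then form the **row set** of the site. They come from distinct groups, so they are strictly increasing. By Lemma 5, the variables of all row sets of a full panel can be written, one track per site, with $O(W)$ I/Os.

**Lemma 7.** *For large $K$, a random panel has the following properties.*

1. *The expected number of candidates at a site lies in $[2B,4B]$. The panel is full with probability at least $1-We^{-B/4}$.*
2. *A given site has a candidate of a given row with probability at most $\rho$.*
3. *Condition on a given candidate lying at a given site. Any other given site then has a candidate of the same row with probability at most $\rho$.*

*Proof.* Each gadget independently has a candidate at a given site with probability $|Z|/m^K$. A Chernoff bound gives (1).

Let $b=\lfloor\beta K\rfloor$. Within a class, a point is determined by any $K-b$ of its coordinates. So the probability in (2) is at most $8^{K-b}/m^K\le m^{-b}$.

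For (3), let the candidate be $(\tau,z)$. The second site must have the same $\tau$. Suppose the two sites differ in a set $U$ of coordinates. A point of the class of $z$ can land on the second site only if it differs from $z$ exactly on $U$. This forces $|U|>b$, and leaves at most $7^{|U|-b}$ such points. Each lands there with probability $(m-1)^{-|U|}$. The total is at most $(m-1)^{-b}\le\rho$. □

### 4.2 Column Major Layout

Fix an integer $s\ge1$ and a semiring program. Two tracks of the matrix are **close** if the rounds that read their initial contents are at distance at most $2s$ in the round graph. By Lemma 2, a track is close to at most $2(3m)^{2s+1}\le m^{4s+2}$ tracks.

**Lemma 8.** *Suppose at most $h/4$ rows are nonempty. Suppose also that there is a set of $h/2$ entries in which no two entries of the same row lie on close tracks. Then the program has at least $sh/(24B)$ I/Os.*

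*Proof.* Discard each entry that is the only one of the set in its row. At least $h/4$ entries remain.

Consider a row $i$. The rounds with $i\in R_r$ are connected, and they include the rounds that read the remaining entries of the row. The balls of radius $s$ around the latter rounds are disjoint. The connected set has to leave each ball, so each ball contains at least $s$ of its rounds. Summing over rows gives $3Mn\ge\sum_r|R_r|\ge sh/4$. Now apply (2). □

**Theorem 9.** *Let $B\ge\log^2N$, and put*
$$d=\min\Big\{\log B,\ \log_{M/B}\frac{N}{\max\{k,M\}}\Big\}.$$
*There is a $k$-regular $N\times N$ conformation for which, in column major layout, some ring program uses $O(kN/B)$ I/Os, while every semiring program uses $\Omega((1+d)\,kN/B)$.*

*Proof.* If $d$ is below a large constant, fill the first $k$ rows. Then both costs are $\Theta(h/B)$. Otherwise choose $K$ with $d/20<K\le d/10$, and put $k'=\max\{k,B\}$. Then $S\le B^{0.4}$ and $4k'W\le N$.

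*The conformation.* Use $k'/B$ consecutive bands. Assign track $j$ of the matrix, counted from 0, to band $j\bmod(k'/B)$. Each band receives $h/k'$ tracks, which is a multiple of $W$. Identify them with the sites of $h/(k'W)$ independent random panels on that band.

All panels are full with probability at least $1-N^2e^{-B/4}>1/2$. In that case, give the $B$ positions of each track the row set of its site. If $k\le B$, a column lies within one track. If $k>B$, it consists of one track from each band, in order. In both cases its rows increase, so we have a $k$-regular conformation in column major layout. At most $4^{-K}N\le h/4$ rows are nonempty.

*The ring program.* One simultaneous scan of the matrix and the vector forms the products. The copy task costs $O(W)$ per panel, hence $O(h/B)$ in total. Lemma 3 turns it into the row sums.

*The semiring bound.* By (2), it suffices to consider programs with at most $Kh/M$ rounds. An **outline** is a graph on $Kh/M$ vertices with degree at most $3m$, together with an assignment of the matrix tracks to vertices, at most $3m$ to each. Every such program has an outline, and the outline determines which tracks are close. Listing neighbors shows that there are
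$$\exp\big(O((Kh/B)\log N)\big)\le\exp\big(O(hB^{-1/2}\log B)\big)\tag{3}$$
outlines.

Take $s=\lceil\beta K/20\rceil$. For large $K$, each track is close to at most $\rho^{-1/2}$ tracks. Fix an outline, and reveal the placements one gadget at a time, panel by panel. Call a candidate **bad** if a close site holds another candidate of the same row, from the same panel or an earlier one. The number $X_g\le S$ of bad candidates of gadget $g$ is known once $g$ is revealed. Let $E_g$ be its expectation given the earlier gadgets.

By Lemma 7(3), a candidate is bad because of its own panel with probability at most $\rho^{1/2}$. For earlier panels, consider a row with $n_i$ candidates in total. On every outcome, at most $n_i\rho^{-1/2}$ sites, over all panels together, are close to one of them. When a gadget is revealed, the sites of its panel that are close to an earlier candidate of the row are already determined. By Lemma 7(2), each of them receives a candidate of the row with conditional probability at most $\rho$. This contributes at most $n_i\rho^{1/2}$ to $\sum_gE_g$.

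There are at most $4h$ candidates, so on every outcome
$$\sum_gE_g\le8h\rho^{1/2}\le h/8.$$
Since $e^x\le1+2x$ on $[0,1]$, the products of the factors $\exp((X_g-2E_g)/S)$ form a supermartingale. Markov's inequality gives
$$\Pr\Big[\sum_gX_g\ge h/2\Big]\le e^{-h/(4S)}\le\exp(-hB^{-0.4}/4).$$

As $B\ge2^{10K}$ is large, this probability times (3) is less than $1/2$. So we can fix full panels that have fewer than $h/2$ bad candidates for every outline.

For any program under consideration, at least $h/2$ entries are then not bad. Two such entries of one row do not lie on close tracks, since otherwise one of them would be bad. Lemma 8 gives $\Omega(Kh/B)$ I/Os. □

**Corollary 10.** *For $k=1$, the lower bound of Theorem 9 holds for every layout of the matrix.*

*Proof.* Declare that $x_j$ belongs to the row of the only entry in column $j$. Parts (1) and (2) of Lemma 2 remain true, as does $|R_r|\le3M$. Repeat the proof with the tracks of $x$ in place of the tracks of the matrix. □

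In characteristic two, linear maps can replace Lemma 6, and the example becomes explicit. Let $k=B$ and $N=B^D$. The matrix of Kautz and Singleton [13] has one column for each polynomial $z$ of degree less than $D$ over $\mathbb F_B$. This column has entries in the rows $(\zeta,z(\zeta))$, for $\zeta\in\mathbb F_B$. We order these $B^2$ rows lexicographically and pad with empty rows.

**Theorem 11.** *Let $D=\lceil64/\alpha\rceil$. For this conformation in column major layout, some program with $O(kN/B)$ I/Os is correct over every commutative ring of characteristic two. Every semiring program uses $\Omega(\frac{kN}{B}\log_{M/B}N)$ I/Os.*

*Proof.* We may assume that $b=\log B$ is large. Choose $K$ with $8b/\alpha\le K<16b/\alpha$. Write $z$ as a string of $Db\ge3K+\log T$ bits. Use $3K$ of them as a point of $Q^K$, and $\log T$ of them as $\tau$.

The map $z\mapsto z(\zeta)$ is $\mathbb F_2$-linear and has $b$ output bits. So, modulo 2, the function $z\mapsto\xi_{(\zeta,z(\zeta))}$ is a polynomial of degree at most $b\le\delta$ in the bits of $z$. For each setting of the remaining bits, apply Lemma 5 with $q=8$, identity placements, and one gadget for each $\zeta$. The variables occupy $B\le T8^K$ tracks, as the lemma requires. This solves the copy task modulo 2 with $O(h/B)$ I/Os.

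For the lower bound, each column is one track, and two columns share fewer than $D$ rows. If $m^{4s+2}\le B/(2D)$, then half of the entries of each column have no other entry of their row on a close track. Apply Lemma 8 with the largest such $s$. If there is no such $s\ge1$, the scanning bound suffices. □

## 5 Lower Bound: Free Layout

Fix $\varepsilon>0$, and assume $B\ge N^\varepsilon$ and $kM\le N^{1-\varepsilon}$. In this section, constants in lower bounds may depend on $\varepsilon$. We assume that $\log_mN$ exceeds a sufficiently large constant, so that $N$ and $K$ below are large.

Choose $K$ with $N^{\varepsilon/20}<m^K\le N^{\varepsilon/10}$. Then
$$S\le B,\qquad 4W\le N^{\varepsilon/5},\qquad 4kBW\le N,\qquad N^{-\varepsilon/20}\le\rho\le N^{-\beta\varepsilon/40}.$$

### 5.1 The conformation

A **slab** is the set of $B$ columns whose variables share a track when $x$ is in index order. Put $J=N/(BW)$, so that $J\ge\max\{k,W\}$. Identify the $W$ sites with a subset $\Gamma$ of the field $\mathbb F_J$, and the slabs with $\Gamma\times\mathbb F_J$.

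Use $k$ bands, indexed by distinct elements $b\in\mathbb F_J$. Each band has $J$ independent random panels, indexed by $j\in\mathbb F_J$. Assign site $\gamma$ of panel $(b,j)$ to the slab $(\gamma,j+b\gamma)$. Every slab gets one site from each band, and two distinct slabs share a panel in at most one band. Let $Y(X)$ be the union of the $k$ row sets assigned to slab $X$.

**Lemma 12.** *Put $p=\lceil40/(\beta\varepsilon)\rceil+2$ and $\mu=8p^2\rho$. There are full panels such that, for any $p$ distinct slabs, the sets $Y(X)$ have at most $\mu B$ rows in common.*

*Proof.* Fix $p$ slabs, and count the rows that have a candidate in all of them. In at most $\binom p2$ bands, two of the slabs share a panel. By Lemma 7(1) and (3), each such band contributes at most $4B\rho$ rows in expectation. By Lemma 7(2) and independence, every other band contributes at most $4B\rho^{p-1}$. Since $k\rho^{p-2}\le1$, the total expectation is at most $\mu B/2$.

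Each group contributes at most one row, and the groups are independent. By a Chernoff bound, the count exceeds $\mu B$ with probability at most $e^{-\rho B}\le\exp(-N^{\varepsilon/2})$. Take a union bound over the at most $N^p$ choices of slabs, and over the events that a panel is not full. □

Fix such panels. For every site, choose an independent, uniformly random bijection between its row set and its slab. Put an entry at each matched pair. This conformation is $k$-regular.

For the ring program, store the coefficients site by site in row order. The products of a site need one track of the matrix and one track of $x$. The copy task again costs $O(W)$ per panel. Hence the ring program uses $O(h/B)$ I/Os.

### 5.2 Traces

Let $c_0>0$ be a small constant, and put
$$c=\lfloor c_0\log_mN\rfloor\ge1,\qquad L=48cp,\qquad \theta=\mu^{1/(4p)}.$$
We have $\theta=N^{-\Omega(1)}$, with an exponent that does not depend on $c_0$. Since $m^c\le N^{c_0}$, a small enough $c_0$ ensures
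$$L\,(3m)^L\le1/\theta.\tag{4}$$

The **trace** of a semiring program is its round graph together with all the sets $C_r$ and $R_r$.

**Lemma 13.** *Fix the orders of both vectors. Over all bijections and all layouts of the matrix, the programs with at most $ch/M$ rounds have $m^{O(ch)}$ traces.*

*Proof.* There are at most $3ch/B$ I/Os. After renumbering tracks, their directions, addresses and division into rounds take $O((ch/B)\log N)=O(ch)$ bits to describe. This determines the round graph.

We now use the forward and backward encodings of [5]. Going forward from $x$, describe the variables of each block written by round $r$ as a subset of $C_r$. Going backward from $y$, describe the rows of the used numbers in each block read by round $r$ as a subset of $R_r$. This is possible by Lemma 2(1). Each subset has at most $B$ elements, so it has at most $(3em)^B$ possibilities. These descriptions successively determine all $C_r$ and all $R_r$. □

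There are $h$ pairs $(X,i)$ with $i\in Y(X)$. Put $\eta=28cp\theta$. A pair is **thin** if at most $\eta B$ columns $j\in X$ have a round with $i\in R_r$ and $j\in C_r$.

**Lemma 14.** *Every trace with $n\le ch/M$ rounds has at least $h/2$ thin pairs.*

*Proof.* Put $\omega_r(X)=|C_r\cap X|/B$, so that $\sum_X\omega_r(X)\le3m$. Call $X$ **heavy** in round $r$ if $\omega_r(X)>\theta$, and **light** otherwise.

*Light slabs.* Fix a round $r$. Let $F(i)$ be the total weight of the light slabs with $i\in Y(X)$. If $F(i)\ge2p\theta$, then the ordered $p$-tuples of distinct such slabs have total product weight at least $(F(i)/2)^p$. By Lemma 12, each tuple is counted for at most $\mu B$ rows. Using (4), we get
$$\sum_{i:\,F(i)\ge2p\theta}F(i)\le\frac{(6m)^p\mu B}{(2p\theta)^{p-1}}\le\theta B .$$
Hence $\sum_{i\in R_r}F(i)\le7pM\theta$, and the sum over all rounds is at most $7cp\theta h$. So for all but $h/4$ pairs $(X,i)$, the weights $\omega_r(X)$ sum to at most $\eta$ over the rounds in which $i\in R_r$ and $X$ is light.

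*Heavy slabs.* A round **serves** the pair $(X,i)$ if $i\in R_r$ and $X$ is heavy in it. It remains to show that at most $h/4$ pairs are served.

For each nonempty row $i$, walk around a spanning tree of the rounds with $i\in R_r$, which exists by Lemma 2(2). These walks have at most $6Mn\le6ch$ vertices in total. Cut them into pieces of at most $L$ vertices. At most $4^{-K}h$ rows are nonempty, so there are at most $6ch/L+4^{-K}h$ pieces. The pieces that serve fewer than $p$ pairs of their row together serve at most $h/8+h/16$ pairs.

For the other pieces we use (4). The round graph has at most $n/\theta$ walks with at most $L$ vertices. On each of them, at most $3mL/\theta\le\theta^{-2}$ slabs are heavy. By Lemma 12, at most $\theta^{-2p}\mu B$ rows lie in $Y(X)$ for $p$ of these slabs. The walk serves at most $\theta^{-2}$ pairs of each such row. The total is at most
$$nB\,\theta^{2p-3}\le c\theta h\le h/16 .$$
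Together, at most $h/4$ pairs are served. □

**Theorem 15.** *Fix $\varepsilon>0$, and let $B\ge N^\varepsilon$ and $kM\le N^{1-\varepsilon}$. There is a $k$-regular $N\times N$ conformation with the following properties.*

1. *For a suitable layout of the matrix, some ring program uses $O(kN/B)$ I/Os.*
2. *For every layout of the matrix, every semiring program uses $\Omega_\varepsilon(\frac{kN}{B}\log_{M/B}N)$ I/Os. If $k\ge k_0(\varepsilon)$, this also holds for all orders of $x$ and $y$.*

*Proof.* If $\log_mN$ is below a constant depending on $\varepsilon$, fill the first $k$ rows and use the scanning bound. Otherwise take the conformation of Section 5.1, for which we have proved (1).

Fix a trace with at most $ch/M$ rounds. By Lemma 2(3), it can belong to a correct program only if the row of every thin pair is matched to one of at most $\eta B$ prescribed columns. For a site with $a$ thin pairs, this has probability at most
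$$\frac{(\eta B)^a}{B(B-1)\cdots(B-a+1)}\le(e\eta)^a.$$

The bijections are independent, and $e\eta\le\sqrt\theta$ for large $N$. By Lemma 14, the trace fits the conformation with probability at most $\theta^{h/4}=N^{-\Omega(h)}$.

By Lemma 13 there are $N^{O(c_0h)}$ traces. Free orders of the vectors multiply this number by $(N!)^2\le N^{2h/k}$. If $c_0$ is small, and in the latter case $k$ is large, then for some choice of bijections no trace fits. Every semiring program then has more than $ch/M$ rounds. By (2), it has more than $ch/(2B)$ I/Os. □

We leave open whether the term $\log B$ in Theorem 9 is necessary, and whether Theorem 15 extends to smaller blocks for all $k$.

## References

[1] M. Adler, N. Harvey, K. Jain, R. Kleinberg, and A. Rasala Lehman. On the capacity of information networks. In *Proc. SODA*, 2006.

[2] A. Aggarwal and J. S. Vitter. The input/output complexity of sorting and related problems. *Comm. ACM*, 31(9):1116–1127, 1988.

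[3] J. Alman and R. Williams. Probabilistic polynomials and Hamming nearest neighbors. In *Proc. FOCS*, 2015.

[4] L. Babai, A. Gál, P. Kimmel, and S. Lokam. Communication complexity of simultaneous messages. *SIAM J. Comput.*, 33(1), 2003.

[5] M. A. Bender, G. S. Brodal, R. Fagerberg, R. Jacob, and E. Vicari. Optimal sparse matrix dense vector multiplication in the I/O-model. ETH Technical Report 523, 2006. Journal version: *Theory Comput. Syst.*, 47(4):934–962, 2010. Section and lemma numbers refer to the report.

[6] J. L. Bordewijk. Inter-reciprocity applied to electrical networks. *Appl. Sci. Res. B*, 6, 1956.

[7] M. Braverman and Z. He. Undirected multicast network coding gaps via locally decodable codes. arXiv:2510.18737, 2025.

[8] C. Cao. A $\Theta(\log k)$ worst-case gap between network coding and fractional routing in undirected multiple-unicast networks. arXiv:2612.40124, 2026.

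[9] A. Farhadi, M. Hajiaghayi, K. G. Larsen, and E. Shi. Lower bounds for external memory integer sorting via network coding. In *Proc. STOC*, 2019.

[10] I. Fosli, Y. Ishai, V. Kolobov, and M. Wootters. On the download rate of homomorphic secret sharing. In *Proc. ITCS*, 2022.

[11] G. Greiner and R. Jacob. Evaluating non-square sparse bilinear forms on multiple vector pairs in the I/O-model. In *Proc. MFCS*, 2010.

[12] J.-W. Hong and H. T. Kung. I/O complexity: The red-blue pebble game. In *Proc. STOC*, 1981.

[13] W. Kautz and R. Singleton. Nonrandom binary superimposed codes. *IEEE Trans. Inform. Theory*, 10(4), 1964.

[14] B. Li, Z. Li, and S. Liu. Undirected multiple-unicast network coding and faster external-memory integer sorting. arXiv:2610.20079, 2026.

[15] R. Pagh and M. Stöckel. The input/output complexity of sparse matrix multiplication. In *Proc. ESA*, 2014.

[16] D. Spielman. Linear-time encodable and decodable error-correcting codes. *IEEE Trans. Inform. Theory*, 42(6), 1996.

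[17] X. Zhang, B. Li, and Z. Li. Network coding can beat routing in undirected multiple-unicast networks. arXiv:2610.09367, 2026.

## A Technical Lemmas

Both constructions are standard [16]. We include proofs because we need the same integer matrices to work in every characteristic. We write $|x|$ for the number of nonzero entries of $x$.

**Lemma 16.** *For every integer $w\ge2$ there is $\alpha_w\in(0,1)$ such that, for every multiple $n$ of $w$, some matrix $P\in\mathbb N^{(n/w)\times n}$ with column sums 8 has the following property. Over any abelian group, $|x|\le\alpha_wn$ implies $|Px|\ge2|x|$.*

*Proof.* Let each column pick 8 rows independently and uniformly, and let $P$ count the picks. For $s\le\alpha_wn$ and small enough $\alpha_w$, the probability that some $s$ columns pick fewer than $5s$ distinct rows is at most
$$\binom ns\binom{n/w}{5s}\Big(\frac{5sw}{n}\Big)^{8s}\le\Big(125\,e^6w^3\,\frac{s^2}{n^2}\Big)^s\le4^{-s}.$$
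These bounds sum to less than 1, so some $P$ avoids all these events.

If $8s$ picks hit at least $5s$ rows, then at least $2s$ rows are hit exactly once. Apply this to the support of $x$. Each such row of $Px$ equals a nonzero entry of $x$. □

**Lemma 17.** *Let $\alpha=\alpha_2$. For every power of two $u$, there is a matrix $G\in\mathbb Z^{u\times4u}$ that can be applied with $O(u)$ additions and has the following property. For every set $U$ of at most $\alpha u$ columns, there is an integer matrix $H_U$ with $GH_U=I$ whose rows in $U$ are zero.*

*Proof.* Put $E_1x=(x,0,0,0)$. For $u\ge2$, let $P$ and $P'$ be the matrices of Lemma 16 with $w=2$, for $n=u$ and $n=2u$. Define
$$E_ux=(x,\ x',\ P'x'),\qquad\text{where } x'=E_{u/2}Px.$$

We show by induction that $|E_ux|>\alpha u$ for all $x\ne0$, over any abelian group. This is clear if $|x|>\alpha u$, which covers the case $u=1$. Otherwise $Px\ne0$, so $|x'|>\alpha u/2$. Then either $|x'|>\alpha u$, or $|P'x'|\ge2|x'|>\alpha u$.

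Let $G=E_u^{\mathsf T}$. The recursion $E_u^{\mathsf T}(a,b,c)=a+P^{\mathsf T}E_{u/2}^{\mathsf T}(b+P'^{\mathsf T}c)$ uses $O(u)$ additions.

Suppose the columns outside $U$ generate a proper subgroup of $\mathbb Z^u$. Then, modulo some prime, a nonzero vector $x$ is orthogonal to all of them. So $E_ux$ is supported in $U$, which is a contradiction. Hence these columns generate every unit vector, and the coefficients form $H_U$. □
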